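\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\So}{\widetilde{\Sigma}_{o}}
\newcommand{\Sf}{\widetilde{\Sigma}_{f}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\begin{document}
\title{Worst-Case Delay and Diagnoser Size of\\ Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diagnosable {\it fuzzy discrete event system} (FDES) reveals each failure
after a bounded delay, and a finite diagnoser detects it. We study how large
the delay and the diagnoser can be for max-min systems with $n$ crisp states
and a partial transition function. The results are as follows.
(1) For every fixed number of events that is at least three, the worst delay is
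$\Theta(n)^{4n}$. For two events it is $\exp((2+o(1))\sqrt{n\ln n})$.
(2) The smallest deterministic diagnoser, even when allowed any finite delay,
has in the worst case $\exp((1+o(1))\sqrt{n\ln n})$ states for two events,
$\Theta(n)^{2n}$ states for three, and $2^{\Theta(n)^{2n}}$ states for any
fixed larger number.
(3) If $n\geq2$ is fixed, the number of events is unrestricted, and $k$
positive membership degrees are available, then the worst delay is asymptotic
to $\frac{2n^{2}}{2n-1}k^{2n-1}$, and the worst diagnoser size is
$2^{\Theta(k^{n})}$. In this setting the classical quadratic delay bound can
therefore be improved by a factor of order $k$, and no further.
\end{abstract}

\section{Introduction}

In a {\it fuzzy discrete event system} (FDES), as introduced by Lin and Ying
\cite{LY} and developed by Qiu \cite{Qiu}, a state is a vector of possibilities
over $n$ crisp states and an event is an $n\times n$ matrix. Liu, Qiu, Xing and
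Fan \cite{LQXF} carried the diagnosis theory of Sampath {\it et al.}
\cite{Sam} over to max-min systems of this kind. Their events have degrees of
observability and of failure. Their transition function is partial: in their
medical example, a doctor's strategy says which treatments may be used in each
fuzzy state. They built a diagnoser for each possible failure event and
characterized diagnosability by the cycles of these diagnosers. They did not
estimate the delay or the size of the diagnosers.

Later work introduced degrees of diagnosability \cite{Kil,LQ}, decentralized
diagnosis \cite{LD}, and polynomial-time verification \cite{Liu}. Upper bounds
on delay and size follow from the crisp theory. A diagnosable system with $N$
states has delay at most $N^{2}$, by the argument on pairs of states in
\cite{Jiang,YL}, and a subset construction diagnoses it with $2^{N}$ states.
A max-min system with $k$ positive degrees has $N\leq(k+1)^{n}$, and one with
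$e$ events has $N\leq(en^{2}+n)^{n}$ \cite{JMIC}. Exponential lower bounds on
diagnosers are known for active and for probabilistic diagnosis
\cite{Haar,BHL}, and diagnosis of systems given by Boolean state variables is
studied in \cite{Rin}. We know of no earlier matching bounds for FDESs in terms
of their crisp states.

It is not clear from these estimates that fuzziness can be so expensive. With
$0/1$ entries the delay is at most $4^{n}$, and with a total transition
function it is at most $n^{2}$ (Remark~\ref{r:total}). To approach
$(en^{2}+n)^{2n}$, a few matrices must contain $\Omega(n^{2})$ different
degrees and be able to write them into almost all coordinates independently.
Yet a matrix with so many positive entries tends to overwrite what the
coordinates already hold.

We show that two matrices can do this, and we obtain the following worst-case
values for systems with partial transition functions. An expression
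$\Theta(n)^{4n}$ denotes a quantity between $(cn)^{4n}$ and $(Cn)^{4n}$ for
large $n$, with positive constants $c$ and $C$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
events & delay & states of the smallest deterministic diagnoser\\ \hline
$2$ & $\exp((2+o(1))\sqrt{n\ln n})$ & $\exp((1+o(1))\sqrt{n\ln n})$\\
$3$ & $\Theta(n)^{4n}$ & $\Theta(n)^{2n}$\\
fixed $e\geq4$ & $\Theta(n)^{4n}$ & $2^{\Theta(n)^{2n}}$
\end{tabular}
\end{center}

In particular, no deterministic replacement for the diagnosers of \cite{LQXF}
avoids doubly exponential size, and four is the least number of events that
forces such a size. We also consider a fixed number $n\geq2$ of crisp states,
with $k$ positive degrees and any number of events. There the max-min operation
does allow an improvement: the delay bound drops from order $k^{2n}$ to order
$k^{2n-1}$, and we find the exact leading constant.

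Three ideas come from elsewhere. Our counter uses occupied memory as working
space and then restores it, in the spirit of catalytic computation \cite{Buh}.
The exponential step in the size bounds adapts the classical language that
tests a letter at a fixed distance from the end of a word (see \cite{MF}).
Landau's function enters the two-event case as it does for unary automata
\cite{Chr}.

Section II fixes the notation, and Section III defines the two quantities
studied. Section IV constructs the counter and proves the table. Section V
treats a fixed number of crisp states. Section VI illustrates the
constructions, and Section VII lists the remaining questions.

\section{Preliminaries}

For a row vector $q\in[0,1]^{n}$ and a matrix $a=[a_{ij}]_{n\times n}$ over
$[0,1]$, let
$$(q\odot a)_{j}=\max_{i}\min\{q_{i},a_{ij}\}.$$
The {\it height} of $q$ is $\|q\|=\max_{i}q_{i}$. Clearly
$\|q\odot a\|\leq\|q\|$. We also call the coordinates {\it cells}. A map is
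given by a matrix whenever each new cell value is a maximum of terms
$\min\{\text{old cell value},\text{constant}\}$, and we often specify matrices
in this way.

\begin{definition}[\cite{Qiu,LQXF}]
A {\it fuzzy finite automaton} $G=(Q,\Sigma,\delta,q_{0})$ with $n$ crisp
states consists of a set $Q$ of vectors, a finite set $\Sigma$ of matrices, a
nonzero initial vector $q_{0}$, and a partial function $\delta$ such that
$\delta(q,a)=q\odot a$ wherever it is defined.
\end{definition}

If $\delta(q,a)$ is defined, then $a$ is {\it enabled} at $q$. The degree
${\cal L}(s)$ of a string is the height of $\delta(q_{0},s)$, or $0$ if that
state is undefined. A {\it trace} is a string of positive degree, and an
{\it infinite trace} is an infinite string whose finite prefixes are traces.
We keep in $Q$ only the states reached by traces, and put $N=|Q|$. Every entry
of a state occurs in $q_{0}$ or in an event. Hence, with $e$ events,
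\begin{equation}\label{e:N}
N\leq(en^{2}+n)^{n}.
\end{equation}

Each event $a$ has an observability degree $\So(a)$ and a failure degree
$\Sf(a)\leq1-\So(a)$. We consider one failure type at a time. As in
\cite{LQXF}, the failure degree of a string is the largest failure degree of
its events.

Fix an event $\sigma$ with $\Sf(\sigma)>0$. Call $a$ {\it visible} if
$\So(a)>\So(\sigma)$ or if $\So(a)$ is the largest observability degree, and
{\it hidden} otherwise. At least one event is visible. The projection
$P_{\sigma}$ erases the hidden events, and $P_{\sigma}(s)$ is the
{\it observation} of $s$. Call $a$ a {\it failure} if
$\Sf(a)\geq\Sf(\sigma)$, and call a trace {\it normal} if it contains no
failure. We make the two assumptions of \cite{LQXF}, in the following form.

({\it A1}): Every trace can be extended to a longer trace.

({\it A2}): Every cycle of $G$ contains a visible event.

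In these terms, Definition 4 of \cite{LQXF} reads as follows.

\begin{definition}\label{d:diag}
$G$ is {\it diagnosable with respect to $\sigma$} if there is an integer
$d\geq0$ with this property: whenever $st$ is a trace, $s$ ends in a failure
and $|t|\geq d$, no normal trace has the observation $P_{\sigma}(st)$.
$G$ is {\it diagnosable} if this holds for every $\sigma$ with $\Sf(\sigma)>0$.
\end{definition}

\begin{remark}
Our upper bounds hold for arbitrary degrees $\So$ and $\Sf$. In the
constructions we just declare each event visible or hidden, and declare some
hidden events to be failures. To realize such a declaration, give observability
$0.7$ to the visible events and $0.3$ to the hidden ones, and give failure
degree $0.6$ to the failures and $0$ to all other events. Every admissible
$\sigma$ then yields the declared classes, so the automata we construct are
diagnosable in the full sense.
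\end{remark}

\section{Defining Delay and Diagnoser Size for FDESs}

Throughout this section $G$ satisfies (A1) and (A2) and is diagnosable with
respect to $\sigma$. To obtain lower bounds that do not depend on a particular
construction, we ask very little of a diagnosing device.

\begin{definition}
The {\it delay} of $G$ is the least $d$ in Definition~\ref{d:diag}.
A {\it monitor} for $G$ is a deterministic finite automaton that can read the
observation of every trace and has a set of {\it alarm states} such that:
\begin{enumerate}
\item the observation of a normal trace never leads to an alarm state;
\item every infinite trace containing a failure has a prefix whose observation
leads to an alarm state.
\end{enumerate}
The {\it diagnoser size} of $G$ is the least number of states of a monitor.
\end{definition}

The diagnoser $G_{d}$ of \cite{LQXF} is a monitor. Its alarm states are those
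in which every label records the failure.

\begin{definition}
$D(n,e)$ and $S(n,e)$ are the largest delay and the largest diagnoser size over
all such $G$ and $\sigma$ with $n$ crisp states and at most $e$ events.
$D^{*}(n,k)$ and $S^{*}(n,k)$ are the corresponding maxima when the number of
events is unrestricted, but $q_{0}$ and the event matrices together contain at
most $k$ different positive entries.
\end{definition}

The next three properties are variants of standard arguments.

\begin{property}\label{p:pairs}
If $G$ has delay $d$, then there is a sequence of $d$ distinct pairs of states
along which the heights of both components are nonincreasing. In particular,
$d\leq N^{2}$.
\end{property}

\begin{IEEEproof}
Let $d>0$. There are a trace $st$, with $s$ ending in a failure and $|t|=d-1$,
and a normal trace $w$ with the same observation. For $0\leq i<d$, let $t_{i}$
be the prefix of $t$ of length $i$, and let $w_{i}$ be the shortest prefix of
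$w$ with observation $P_{\sigma}(st_{i})$. Consider the pairs
$(\delta(q_{0},st_{i}),\delta(q_{0},w_{i}))$. Their heights are nonincreasing.
Suppose that the pairs for $i<j$ coincide, and write $t_{j}=t_{i}u$ and
$w_{j}=w_{i}u'$. Then for every $r$ the trace $st_{i}u^{r}$ has the same
observation as the normal trace $w_{i}(u')^{r}$. This contradicts
diagnosability.
\end{IEEEproof}

\begin{property}\label{p:upper}
The diagnoser size is at most $2^{N}$. If $G$ has at most three events, it is
at most $N+1$.
\end{property}

\begin{IEEEproof}
Record the set of states reached by normal traces with the current observation,
and raise the alarm when this set is empty. By diagnosability this is a
monitor.

Now let $|\Sigma|\leq3$. If no failure is hidden, two states suffice. If all
hidden events are failures, a normal trace equals its observation, so the
recorded set has at most one element. In the remaining case there is just one
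visible event $\gamma$. If no trace contains a failure, one state suffices.
Otherwise, by (A1) and (A2), some infinite trace with a failure has observation
$\gamma^{\omega}$. By diagnosability, the number of occurrences of $\gamma$ in
normal traces is then bounded. By (A2), no normal trace visits a state twice.
So it suffices to raise the alarm at the $N$th occurrence of $\gamma$.
\end{IEEEproof}

\begin{property}\label{p:fool}
Let $X$ be a set of observations of normal traces. Suppose that any two
distinct members of $X$ can be named $w,w'$ so that, for some infinite word
$z$, the word $wz$ is the observation of an infinite trace with a failure and
$w'z$ is the observation of an infinite normal trace. Then every monitor has at
least $|X|$ states.
\end{property}

\begin{IEEEproof}
The monitor raises an alarm on a prefix of $wz$, and this prefix is longer than
$w$. If $w$ and $w'$ led to the same state, it would also raise an alarm on a
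prefix of $w'z$.
\end{IEEEproof}

\begin{remark}\label{r:total}
If every event is enabled at every state, the traces are the labels of paths in
the $n$-vertex graph of positive matrix entries that start in the support of
$q_{0}$. The pair and subset arguments above then apply to crisp states, and
give delay at most $n^{2}$ and diagnoser size at most $2^{n}$. Thus the partial
transition functions of \cite[Remark 1]{LQXF} are essential to our lower
bounds.
\end{remark}

\section{Bounds for FDESs with a Fixed Number of Events}

Given matrices $\alpha$ and $\beta$, consider the graph on vectors with an
$\alpha$-edge $x\to x\odot\alpha$ and a $\beta$-edge $x\to x\odot\beta$ for
every $x$. We first construct two matrices whose graph has a simple cycle of
length at least $(cn)^{2n}$. We then derive the lower bounds from this cycle.

\subsection{Construction of the Counter}

The cells are grouped into rings, and each ring holds degrees from its own
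interval. The degrees available to a ring are stored in $\beta$ as entries
leading from the preceding ring to the following one. The following ring holds
larger degrees, so these entries normally have no effect. We begin by choosing
the ring lengths.

\begin{property}\label{p:primes}
There is $c_{0}>0$ such that for every large $m$ there are distinct primes
$p_{0},\ldots,p_{r+1}>3$ with $r=O(\log m)$, $\sum_{l}p_{l}\leq m$, and
\begin{equation}\label{e:W}
W:=\prod_{l=1}^{r}\big((p_{l-1}-1)(p_{l+1}-1)\big)^{p_{l}}\geq(c_{0}m)^{2m}.
\end{equation}
\end{property}

\begin{IEEEproof}
Put $m_{1}=m$. As long as $m_{t}\geq\sqrt m$, choose an unused prime
$\pi_{t}\in(m_{t}/4,m_{t}/2]$ and put $m_{t+1}=m_{t}-\pi_{t}$. We have
$$2^{1-t}m\leq m_{t}\leq(3/4)^{t-1}m,$$
so there are $T=O(\log m)$ choices. Each is possible, because by the prime
number theorem the interval contains $\Omega(\sqrt m/\log m)$ primes. Moreover,
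$\sum_{t}\pi_{t}>m-\sqrt m$ and $\pi_{T-1}+\pi_{T}<3\sqrt m$.

Let $p_{0},\ldots,p_{r+1}$ list these primes in the order
$\ldots,\pi_{5},\pi_{3},\pi_{1},\pi_{2},\pi_{4},\ldots$. The two ends are
$\pi_{T-1}$ and $\pi_{T}$. For $t\leq T-2$, each neighbor $p$ of $\pi_{t}$ has
index at most $t+2$, so $p-1\geq p/2\geq2^{-t-4}m$. Since
$\sum_{t}(t+4)\pi_{t}=O(m)$,
$$\log_{2}W\geq2\sum_{t\leq T-2}\pi_{t}(\log_{2}m-t-4)
\geq2(m-4\sqrt m)\log_{2}m-O(m),$$
which is $2m\log_{2}m-O(m)$.
\end{IEEEproof}

{\it Cells.} For $0\leq l\leq r+1$, {\it ring $l$} has the cells $(l,i)$,
$i\in\mathbb{Z}_{p_{l}}$, and $(l,0)$ is its {\it head}. There are two further
rings, $(s_{0},s_{1})$ and $(u_{0},u_{1},u_{2})$. The {\it core} consists of
the $r+2$ heads and the cells $s_{0},s_{1},u_{0}$. Its size is $h=r+5$.

{\it Degrees.} For $1\leq l\leq r$, $1\leq i<p_{l-1}$ and $1\leq j<p_{l+1}$,
choose distinct numbers $v_{l}(i,j)\in(0,1)$. Let $V_{l}$ be the set of those
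with index $l$, and put $V_{0}=\{0\}$ and $V_{r+1}=\{1\}$. We choose the
numbers so that every element of $V_{l}$ is smaller than every element of
$V_{l+1}$.

{\it Events.} The event $\alpha$ rotates each of the $r+4$ rings forward by one
position. The event $\beta$ acts on a vector $x$ by the following simultaneous
rules.
\begin{enumerate}
\item[(i)] It permutes the core along a fixed cycle of length $h$ in which
$s_{0}$ and $s_{1}$ are consecutive.
\item[(ii)] It sets $u_{1}$ and $u_{2}$ to $0$.
\item[(iii)] For $1\leq l\leq r$ and $j\neq0$, it replaces $x(l+1,j)$ by
$$\max\Big\{x(l+1,j),\ \max_{i\neq0}\min\{x(l-1,i),v_{l}(i,j)\}\Big\}.$$
\end{enumerate}
All other cells keep their values. Both events are max-min matrices.

A vector is {\it quiet} if $u_{1}$ and $u_{2}$ hold $0$ and, for each $l$, all
cells of ring $l$ other than the head hold values in $V_{l}$. It is
{\it standard} if, in addition, the head of each ring $l$ holds a value in
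$V_{l}$, the cell $s_{0}$ holds $1$, and $s_{1}$ and $u_{0}$ hold $0$. There
are exactly $W$ standard vectors.

Put $A=6\prod_{l}p_{l}$. A {\it move} is a word $\alpha^{J}\beta$ with
$0\leq J<A$. A {\it turn} is a word $\alpha^{J}\beta^{h}$, and so consists of
$h$ moves. The ring lengths are pairwise coprime. By the Chinese remainder
theorem, a turn can therefore rotate the rings by any prescribed amounts.
After the rotation it applies (ii) and (iii) $h$ times, while the contents of
the core return to their places.

\subsection{Some Properties of the Counter}

Rule (iii) offers a cell of ring $l+1$ only values that are at most
$\max V_{l}$. Hence:
\begin{equation}\label{e:safe}
\text{rule (iii) never changes a cell of ring $l$ whose value lies in
$V_{l}\cup\{1\}$.}
\end{equation}
In particular, on a quiet vector $\beta$ only permutes the core.

\begin{property}\label{p:write}
Let $1\leq l\leq r$. In a standard vector, any cell of ring $l$ can be
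overwritten with any $v\in V_{l}$, leaving all other cells as they were, by at
most $28h^{2}$ moves. The number of moves is a multiple of $h$ and depends only
on $l$.
\end{property}

\begin{IEEEproof}
On quiet vectors, the turn that rotates only the ring $(s_{0},s_{1})$ exchanges
the contents of these two cells. By placing $\beta^{i}$ before it and
$\beta^{h-i}$ after it, we exchange any two consecutive core cells in $2h$
moves. Thus any two core cells can be exchanged by a fixed word of at most
$4h^{2}$ moves. Let $v=v_{l}(i,j)$, and proceed as follows.
\begin{enumerate}
\item Turn ring $l$ so that the chosen cell's value is at the head.
\item Exchange $s_{0}$ with the head of ring $l-1$, and $s_{1}$ with the head
of ring $l+1$. These heads now hold $1$ and $0$.
\item In one turn, rotate ring $l-1$ by $i$ and ring $l+1$ by $j$.
\item In one turn, rotate both rings back.
\item Repeat the two exchanges of Step 2.
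\item Exchange $s_{1}$ with the head of ring $l$, and then $s_{1}$ with
$u_{0}$.
\item In one turn, undo the rotation of Step 1 and rotate
$(u_{0},u_{1},u_{2})$ by one position.
\end{enumerate}
After the rotation in Step 3, the cell $(l-1,i)$ holds $1$, the cell $(l+1,j)$
holds $0$, and every other cell of each ring $l'$ holds a value in $V_{l'}$.
By (\ref{e:safe}), rule (iii) can change only $(l+1,j)$. This cell is offered
$v$ by $(l-1,i)$, and smaller values, from $V_{l-1}$, by the other cells of
ring $l-1$. So it receives $v$.

After the rotation in Step 4 the vector is quiet again, with $v$ at the head of
ring $l+1$. Step 5 restores both neighboring rings and $s_{0}$, and leaves $v$
in $s_{1}$. Step 6 puts $v$ into ring $l$, the old value into $u_{0}$, and $0$
into $s_{1}$. Step 7 brings $v$ to the chosen cell and erases the old value by
rule (ii). We have used four turns and six exchanges.
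\end{IEEEproof}

\begin{property}\label{p:cycle}
There is $c_{1}>0$ such that for every large $n$ there are $n\times n$ matrices
$\alpha,\beta$, a vector $z_{0}$, and integers $2\leq B\leq n^{2}$ and
$W\geq(c_{1}n)^{2n}$ with the following properties.
\begin{enumerate}
\item $z_{0}$ lies on a simple cycle $Z$ with exactly $BW$ $\beta$-edges.
\item $z_{0}$ lies on a simple cycle $Y$ of length $B$ consisting of
$\beta$-edges.
\end{enumerate}
\end{property}

\begin{IEEEproof}
Use the construction above with $m=n-\lceil3n^{2/3}\rceil$. Regard the cells of
rings $1,\ldots,r$ as the digits of a mixed-radix number, where a cell of ring
$l$ has digit set $V_{l}$. A {\it sweep} overwrites these cells one at a time,
starting with the least significant. A digit is replaced by its cyclic
successor if all less significant digits now have their least values, and by
itself otherwise. A sweep thus adds $1$ modulo $W$.

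By Property~\ref{p:write}, a sweep has at most $28h^{2}m=O(m\log^{2}m)$ moves.
Put $\nu=\lceil m^{2/3}\rceil$ and $B=\mathrm{lcm}(h,\nu,\nu+1)$. For large $n$
we have $28h^{2}m\leq m^{4/3}\leq B\leq n^{2}$. We append idle turns
$\beta^{h}$ so that each sweep has exactly $B$ moves.

Start from a standard vector and repeat the sweep forever. We claim that move
number $t$ has the form $\alpha^{J}\beta$, where $J=J(t\bmod B,x)$ depends only
on $t\bmod B$ and on the vector $x$ before the move. Indeed, the position in
the sweep fixes all exponents except those that begin Steps 3 and 4. Before
Step 3, $x$ is a known rearrangement of a standard vector, which determines the
value $v_{l}(i,j)$ to be written. Before Step 4, that value is the only element
of $V_{l}$ in ring $l+1$. In both cases $x$ determines $(i,j)$.

We now add two clocks. Each consists of rings that hold a single $1$ and
otherwise $0$, with the $1$ initially in cell $0$.
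\begin{itemize}
\item The first clock has rings of lengths $h$, $\nu$ and $\nu+1$. They are
rotated by $\beta$ and fixed by $\alpha$. This clock displays $t\bmod B$.
\item The second clock has rings whose lengths are the first
$\lceil\log_{2}A\rceil$ primes. They are rotated by $\alpha$. The event $\beta$
resets each ring, by writing the maximum of its cells into cell $0$ and $0$
into the others. The product of the lengths is at least $A$, so this clock
displays the number $j$ of letters $\alpha$ applied so far in the current move.
\end{itemize}
As $\log A=O(\log^{2}m)$, the total number of cells is at most
$m+3m^{2/3}\leq n$. We fill up to $n$ with unused cells, and let $z_{0}$ be the
extended starting vector.

At every moment, the extended vector determines $t\bmod B$ and $j$. It also
determines $x$, because $\alpha$ is a permutation. So it determines the next
letter, which is $\alpha$ if $j<J(t\bmod B,x)$ and $\beta$ otherwise. The
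trajectory is therefore an orbit of a single map. Both clocks read zero only at
the start of a sweep, so the first return to $z_{0}$ occurs after exactly $W$
sweeps. An orbit of a map, up to its first return, is a simple cycle. This is
$Z$.

Since $h$ divides $B$, the word $\beta^{B}$ fixes $z_{0}$, and the first clock
shows that no smaller positive power does. This gives $Y$. Finally,
$(n-m)\log n=o(n)$, so (\ref{e:W}) gives $W\geq(c_{1}n)^{2n}$.
\end{IEEEproof}

A single matrix cannot count nearly so far. Let $g(n)$ be Landau's function,
the largest order of a permutation of $n$ points. It satisfies
$\ln g(n)\sim\sqrt{n\ln n}$ \cite{Lan}. The following bound is a consequence of
the known description of max-min periods \cite{Gav}; we include the argument.

\begin{property}\label{p:one}
An $n\times n$ max-min matrix has at most $R(n)=(n-1)^{2}+1+g(n)$ distinct
powers, including the zeroth.
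\end{property}

\begin{IEEEproof}
The powers of a Boolean matrix are periodic from exponent $(n-1)^{2}+1$ on.
Their period is the least common multiple of the periods of those strongly
connected components that contain a cycle, the period of a component being the
greatest common divisor of its cycle lengths \cite{Sch,Kim}. Apply this to each
cut $[a_{ij}\geq\lambda]$, noting that cuts commute with max-min products.

The vertex sets of these components, over all cuts, are pairwise nested or
disjoint. For each minimal set $C$, let $\pi_{C}\leq|C|$ be its period in the
highest cut in which it is such a component. Every component contains one of
these as a subgraph, so its period divides some $\pi_{C}$. The minimal sets are
disjoint, and hence $\mathrm{lcm}_{C}\,\pi_{C}\leq g(n)$.
\end{IEEEproof}

\subsection{Worst-Case Delay and Diagnoser Size}

We first turn a long cycle into a long delay.

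\begin{property}\label{p:delay}
Suppose that two distinct $n\times n$ matrices $\alpha,\beta$ have a simple
cycle with $K\geq2$ $\beta$-edges. Then some diagnosable automaton with $n+2$
crisp states and three events satisfies (A1) and (A2), and has delay at least
$K^{2}$ and diagnoser size at least $K$. Two events suffice if the cycle has no
$\alpha$-edge.
\end{property}

\begin{IEEEproof}
Write the cycle as $x_{0},\ldots,x_{L-1}$, where the edge leaving $x_{0}$ is a
$\beta$-edge. Let the last $\beta$-edge leave $x_{\ell}$. Add a cell that
always holds $1$ and a flag cell $f$, both fixed by $\alpha$ and $\beta$. A new
event $\varphi$ acts like $\beta$ and also copies the constant cell into $f$.
Only $\beta$ is visible, and only $\varphi$ is a failure. Write states as
$(x_{i},f)$ and start at $(x_{0},0)$.

At $(x_{i},0)$ with $i<\ell$, enable the label of the edge leaving $x_{i}$.
Enable $\varphi$ at $(x_{0},0)$ and at $(x_{\ell},0)$. At $(x_{i},1)$, enable
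the label of the edge leaving $x_{i}$, but with $\beta$ replaced by $\varphi$
unless $i=0$.

The only cycle is the one with $f=1$, and it contains $\beta$ exactly once. So
(A1) and (A2) hold. The normal traces have the observations $\beta^{j}$,
$0\leq j<K$. After a failure, any further $KL$ events contain $\beta$ exactly
$K$ times. Hence the automaton is diagnosable.

The trace that begins with $\varphi$ and continues for $KL-1$ events has
observation $\beta^{K-1}$. So the delay is at least $KL\geq K^{2}$. A monitor
raises no alarm on $\beta^{0},\ldots,\beta^{K-1}$. If two of these words led to
the same state, it would never raise an alarm at all. So it has at least $K$
states. If $\alpha$ is never enabled, we omit it.
\end{IEEEproof}

\begin{theorem}\label{t:events}
As $n\to\infty$,
$$\ln D(n,2)\sim2\sqrt{n\ln n},\qquad \ln S(n,2)\sim\sqrt{n\ln n}.$$
Moreover, there is an absolute constant $c>0$ such that, for all large $n$,
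\begin{align}
(cn)^{4n}&\leq D(n,e)\leq(en^{2}+n)^{2n} &&(e\geq3),\label{e:D3}\\
(cn)^{2n}&\leq S(n,3)\leq(3n^{2}+n)^{n}+1,\label{e:S3}\\
(cn)^{2n}&\leq\log_{2}S(n,e)\leq(en^{2}+n)^{n} &&(e\geq4).\label{e:S4}
\end{align}
\end{theorem}

\begin{IEEEproof}
{\it Two events:} If no failure is hidden, or no trace contains a failure, then
the delay is $0$ and two monitor states suffice. Otherwise the events are a
visible $\gamma$ and a hidden failure $\varphi$. Normal traces are powers of
$\gamma$, and, as in the proof of Property~\ref{p:upper}, they do not repeat a
state. By Property~\ref{p:one} they are shorter than $R=R(n)$. So counting to
$R$ gives a monitor with $R+1$ states. By (A2) and Property~\ref{p:one}, every
block of consecutive letters $\varphi$ in a trace is also shorter than $R$.
A trace with the observation of a normal trace is therefore shorter than
$R^{2}$, and the delay is at most $R^{2}$.

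Conversely, take a permutation matrix of order $g(n-2)$ on $n-2$ cells and a
vector with distinct entries. Property~\ref{p:delay} gives
$D(n,2)\geq g(n-2)^{2}$ and $S(n,2)\geq g(n-2)$. Both asymptotic formulas
follow.

{\it Upper bounds for more events:} These follow from (\ref{e:N}) and
Properties~\ref{p:pairs} and~\ref{p:upper}.

{\it Lower bounds for three events:} Apply Property~\ref{p:delay} to the cycle
$Z$ of Property~\ref{p:cycle}. This gives the lower bounds in (\ref{e:D3}) and
(\ref{e:S3}). Here and below, a bounded number of extra cells is absorbed by
decreasing $c$.

{\it Lower bound for four events:} The vertices that $Z$ shares with $Y$ cut
$Z$ into at most $B$ arcs. One arc has at least $W$ $\beta$-edges. Put $K=W-1$
and truncate this arc immediately after its $K$th $\beta$-edge. We obtain a
simple path $x_{0},x_{1},\ldots,x_{L}$ that meets $Y$ only in $x_{0}$. Its
first edge is an $\alpha$-edge, since $Y$ is closed under $\beta$.

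Add a cell that always holds $1$ and three cells $f,\mu_{1},\mu_{2}$. The
events are as follows, and cells that are not mentioned are unchanged.
\begin{itemize}
\item $\alpha$ is hidden and acts as before on the old cells.
\item $a$ is visible, acts as $\beta$ on the old cells, and sets $\mu_{1}$
to $0$.
\item $b$ is visible, acts as $\beta$ on the old cells, and replaces
$(\mu_{1},\mu_{2})$ by $(1,\max\{\mu_{1},\mu_{2}\})$.
\item $\varphi$ is hidden, is the only failure, and sets $f$ to $1$.
\end{itemize}
The value $1$ is copied from the constant cell. Thus $\mu_{1}=1$ means that the
last visible event was $b$, and $\mu_{2}=1$ means that $bb$ has been observed.
Write states as $(x,f,\mu_{1},\mu_{2})$ and start at $(x_{0},0,0,0)$. The
enabled events are given by the first of these rules that applies.
\begin{enumerate}
\item If $\mu_{2}=1$, enable only $b$.
\item If $x\in Y$, enable $a$. Also enable $b$ if $\mu_{1}=0$, and $\alpha$ if
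$x=x_{0}$.
\item If $x=x_{1}$, $\mu_{1}=1$ and $f=0$, enable only $\varphi$.
\item If the path leaves $x$ by an $\alpha$-edge, enable only $\alpha$.
\item If it leaves $x$ by its $\beta$-edge number $K-2$, $K-1$ or $K$, enable
only $a$, $b$ or $b$, respectively.
\item Otherwise enable $a$, and also $b$ if $\mu_{1}=0$.
\end{enumerate}
On arrival at $x_{L}$ we have $\mu_{2}=1$, so (A1) holds. Each hidden event
advances along the path or raises $f$, so (A2) holds.

A trace that stays in $Y$ is normal and never shows $bb$. A trace can leave $Y$
along the path after $t$ visible events, for any multiple $t$ of $B$. It then
executes $\varphi$ if and only if $t>0$ and its $t$th visible event was $b$.
Within a bounded number of events it shows $bb$ for the first time, at
positions $t+K-1$ and $t+K$ of the observation. From then on the observation
determines $t$, and hence whether the failure occurred. The automaton is
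therefore diagnosable.

Put $\kappa=\lfloor(K-3)/B\rfloor$ and $X=(a^{B-1}\{a,b\})^{\kappa}$. Each word
of $X$ is the observation of a trace that stays in $Y$. Two distinct words
$w,w'\in X$ differ at a position $t$ that is a multiple of $B$, say with $b$ in
$w$ and $a$ in $w'$. Let
$$z=a^{\,t+K-2-\kappa B}\,b^{\omega}.$$
Both $wz$ and $w'z$ are observations of infinite traces that leave $Y$ after
$t$ visible events. The first trace contains $\varphi$, and the second is
normal. By Property~\ref{p:fool}, every monitor has at least $2^{\kappa}$
states. Since $\kappa\geq W/(2n^{2})$ for large $n$, this proves (\ref{e:S4}).
\end{IEEEproof}

\begin{remark}
The automata proving (\ref{e:D3})--(\ref{e:S4}) have short descriptions. Encode
the degrees by their ranks. The exponent $J$ in Property~\ref{p:cycle} is
obtained by inspecting the digits and solving a system of congruences, and the
enabling rules otherwise use only comparisons with polynomially many fixed
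vectors. So the enabled events are computed by Boolean circuits of size
polynomial in $n$.
\end{remark}

\section{Bounds for FDESs with a Fixed Number of Crisp States}

The examples of \cite{LQXF} have two or three crisp states. For such systems it
is natural to fix $n$ and let the number $k$ of positive degrees grow. Only the
order of the degrees matters, so we write them as $0,1,\ldots,k$.

Let $n\geq2$ and $3\leq M\leq k$. Call a vector {\it ordinary} if all its
entries are at least $2$ and its maximum is attained in just one cell, its
{\it peak}. The set $O_{M}$ of ordinary vectors of height $M$ has size
$n(M-2)^{n-1}$. The {\it entry} vector $\In(M,i)$ has $M$ in cell $i$ and $1$
elsewhere. The {\it exit} vector $\Out(M,i)$ has $M$ in cell $i$ and $0$
elsewhere.

Let $I$ be the diagonal matrix with diagonal entries $k$; it fixes every
vector. Let $\Phi_{y}$ be the matrix all of whose rows equal $y$. Then
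$q\odot\Phi_{y}=y$ whenever $\|q\|\geq\|y\|$.

\begin{theorem}\label{t:degrees}
For all $n\geq2$ and $k\geq5$,
\begin{gather}
\frac{2n^{2}}{2n-1}(k-4)^{2n-1}\leq D^{*}(n,k)\leq
\frac{2n^{2}}{2n-1}(k+2)^{2n-1},\label{e:Dk}\\
\Big(1-\frac1n\Big)(k-3)^{n}\leq\log_{2}S^{*}(n,k)\leq(k+1)^{n}.\label{e:Sk}
\end{gather}
\end{theorem}

\begin{IEEEproof}
{\it Upper bounds:} The upper bound in (\ref{e:Sk}) follows from
Property~\ref{p:upper}. For the delay, consider the sequence of
Property~\ref{p:pairs}. Both heights are nonincreasing, so at most one pair of
heights $(M,M')$ occurs for each value of $x=M+M'+2$, where $4\leq x\leq2k+2$.
At most $n(M+1)^{n-1}$ vectors have height $M$, and
$(M+1)(M'+1)\leq(x/2)^{2}$. Hence the delay is at most
$$n^{2}\sum_{x=4}^{2k+2}(x/2)^{2n-2}\leq
n^{2}\int_{0}^{2k+4}(x/2)^{2n-2}\,dx=\frac{2n^{2}}{2n-1}(k+2)^{2n-1}.$$

{\it Lower bound on the delay:} We arrange that a failed trace runs through a
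whole set $O_{M}$ for each step of a normal trace. List pairs $(M_{t},y_{t})$,
$0\leq t\leq T$, as follows. Let $M$ run down from $k$ to $5$, and for each $M$
let $y$ run through $O_{M-1}$ and then through $O_{M-2}$. These pairs are
distinct, and
$$\|y_{t}\|<M_{t},\qquad \|y_{t}\|-1\leq\|y_{t+1}\|\leq\|y_{t}\|.$$
Let $i_{t}$ be the peak of $y_{t}$ and let $j_{t}$ be any other cell. For
$t<T$, let $E_{t}$ be the matrix with row $i_{t}$ equal to $y_{t+1}$, row
$j_{t}$ equal to $\In(M_{t+1},i_{t+1})$, and all other rows zero. Then
\begin{equation}\label{e:E}
\Out(M_{t},j_{t})\odot E_{t}=\In(M_{t+1},i_{t+1}),\qquad
y_{t}\odot E_{t}=y_{t+1}.
\end{equation}
The first equality holds because $M_{t}\geq M_{t+1}$. In the second, row
$i_{t}$ contributes $y_{t+1}$. Row $j_{t}$ contributes at most
$\|y_{t}\|-1\leq\|y_{t+1}\|$ in cell $i_{t+1}$ and at most $1$ elsewhere, so it
changes nothing. The matrices $E_{t}$ are distinct, since $E_{t}$ determines
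$(M_{t+1},y_{t+1})$.

Start at $q_{0}=[k,\ldots,k]$, and enable the following transitions.
\begin{itemize}
\item At $q_{0}$, a hidden event $\tau$ leads to $y_{0}$. Its first row is
$y_{0}$ and its other rows are zero.
\item At $q_{0}$, the event $\Phi_{\In(k,1)}$ leads to $\In(k,1)$.
\item For each $M$, order $O_{M}$ linearly. Events $\Phi_{y}$ lead from each
entry vector of height $M$ to the first member of $O_{M}$, from each member to
the next, and from the last member to each exit vector of height $M$.
\item The visible event $E_{t}$ is enabled exactly at $y_{t}$ and at
$\Out(M_{t},j_{t})$.
\item The visible event $I$ is enabled at the exit vectors.
\end{itemize}
The events $\Phi_{y}$ are hidden, and they are the failures. Conditions (A1)
and (A2) are immediate. A nonempty normal trace is $\tau$ followed by its
observation, and it stays among ordinary vectors.

Consider a trace that contains a failure and has the observation of a normal
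trace. We bound the number of visible events after its first failure.

{\it Case (i): The trace begins with $\tau$.} Its first failure occurs at an
ordinary vector $y$, where the normal trace also is at that point. Until the
next visible event, the failed trace is at vectors different from $y$ but of
the same height. No visible event is enabled both at $y$ and at such a vector,
because the two vectors enabling $E_{t}$ have different heights. So no visible
event follows the failure.

{\it Case (ii): The trace begins with a failure.} We claim that after $t$
visible events the normal trace is at $y_{t}$ and the failed trace has height
$M_{t}$. This holds for $t=0$, and failures preserve the height. The next
visible event must be some $E_{t'}$ that is enabled at $y_{t}$ and at a vector
of height $M_{t}>\|y_{t}\|$. Thus $(M_{t'},y_{t'})=(M_{t},y_{t})$, so $t'=t$,
and (\ref{e:E}) proves the claim for $t+1$. There is no event $E_{T}$, so at
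most $T$ visible events occur.

By (A2), the automaton is diagnosable. There is a trace as in Case (ii) that
runs through all of $O_{M_{t}}$ for each $t=0,\ldots,T$ and has the observation
$E_{0}\cdots E_{T-1}$. Hence the delay is at least
$$\sum_{M=5}^{k}|O_{M}|\big(|O_{M-1}|+|O_{M-2}|\big)
\geq2n^{2}\sum_{M=5}^{k}(M-4)^{2n-2}\geq\frac{2n^{2}}{2n-1}(k-4)^{2n-1}.$$

{\it Lower bound on the size:} Let $a$ and $b$ be the matrices of the cyclic
shift of the cells, with nonzero entries $k$ and $k-1$, respectively. Both act
as the shift on vectors of height less than $k$. The ordinary vectors of these
heights number
$$n\sum_{x=1}^{k-3}x^{n-1}\geq(k-3)^{n},$$
and they fall into shift orbits of size $n$. Order the orbits by nonincreasing
height and join them into one path. Inside an orbit the path makes $n-1$
shifts, at each of which both $a$ and $b$ are enabled. An event $\Phi_{y}$ then
leads to the next orbit or, after the last orbit, to $\Out(3,1)$, where only
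$I$ is enabled. The path makes $K\geq(1-1/n)(k-3)^{n}$ shifts.

Start at $q_{0}=[k-1,\ldots,k-1]$, and put $u=\Out(k-1,1)$ and $v=\In(k-1,1)$.
At $q_{0}$ enable the loops $a$ and $b$ and the events $\Phi_{u}$ and
$\Phi_{v}$. Enable only $a$ at $u$ and only $b$ at $v$. From $u\odot a$ and
$v\odot b$, an event $\Phi_{y}$ leads to the start of the path. The visible
events are $a$, $b$ and $I$, and the only failure is $\Phi_{v}$. Conditions
(A1) and (A2) hold.

A trace that leaves $q_{0}$ shows $I$ within a bounded number of events. It
contains the failure exactly when the letter $K+1$ positions before the first
$I$ in its observation is $b$. So the automaton is diagnosable. Apply
Property~\ref{p:fool} to $X=\{a,b\}^{K}$, taking $z=a^{t}I^{\omega}$ for two
words that differ at position $t$. Every monitor has at least $2^{K}$ states.
\end{IEEEproof}

\section{Examples of the Constructions}

The first example shows how the counter obtains a new degree by means of
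occupied cells. The second is the smallest instance of the delay construction
in Theorem~\ref{t:degrees}.

\begin{example}
Take two cells with values in $\{0.1,0.2\}$, followed by two cells with values
in $\{0.8,0.9\}$. On these cells, rule (iii) has the form
$$\beta=\begin{bmatrix}
1&0&0.3&0.4\\ 0&1&0.5&0.6\\ 0&0&1&0\\ 0&0&0&1
\end{bmatrix}.$$
This matrix fixes all sixteen such vectors, for instance $[0.1,0.2,0.9,0.8]$.
Now set aside the second and third values and put $1$ and $0$ in their places.
Then
$$[0.1,1,0,0.8]\odot\beta=[0.1,1,0.5,0.8].$$
The entry $0.5$ has been read, and the other stored values are intact. However
large the block of entries is, only two values have to be set aside.
\end{example}

\begin{example}
Let $n=2$ and $k=5$. Then $M_{t}=5$ for all $t$, and we may take
$$y_{0},\ldots,y_{5}=[4,2],\ [4,3],\ [2,4],\ [3,4],\ [3,2],\ [2,3].$$
For instance,
$$E_{3}=\begin{bmatrix}5&1\\3&2\end{bmatrix}$$
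advances the normal trace from $[3,4]$ to $[3,2]$, and returns the failed trace
from $[5,0]$ to $[5,1]$. Since $|O_{5}|=6$, a passage from an entry vector to
an exit vector takes seven hidden events. After the initial failure, six
passages and five visible events can go undetected. These are $47$ events, and
the delay is $48$.

As $k$ grows, Theorem~\ref{t:degrees} gives worst delays asymptotic to
$\frac83k^{3}$ for two crisp states and to $\frac{18}{5}k^{5}$ for three.
\end{example}

\section{Concluding Remarks}

For max-min systems with partial transition functions, we have bounded from
both sides the delay and the memory required by the diagnosability of
\cite{LQXF}. With a fixed number of events, the general delay bound is attained
from three events on, and the general size bound from four events on, in each
case up to the constant in $\Theta(n)$. Neither is attained with fewer events.
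With a fixed number $n\geq2$ of crisp states and unrestricted events, the worst
delay is determined asymptotically.

Some questions remain. The constants in $\Theta(n)$ in Theorem~\ref{t:events}
are not determined, and (\ref{e:Sk}) leaves a gap between the coefficients
$1-1/n$ and $1$. The automata proving (\ref{e:Dk}) use a number of events that
grows with $k$, and we do not know how few events attain the same leading
constant. It would also be useful to find natural classes of treatment
strategies for which the delay stays polynomial in $n$, as it does in
Remark~\ref{r:total}.

\begin{thebibliography}{99}

\bibitem{LQXF} F. Liu, D. Qiu, H. Xing, and Z. Fan, ``Diagnosability of fuzzy
discrete event systems,'' arXiv:cs/0605108, 2006.

\bibitem{LY} F. Lin and H. Ying, ``Modeling and control of fuzzy discrete event
systems,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 32, no. 4,
pp. 408--415, 2002.

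\bibitem{Qiu} D. Qiu, ``Supervisory control of fuzzy discrete event systems: A
formal approach,'' {\it IEEE Trans. Syst., Man, Cybern. B}, vol. 35, no. 1,
pp. 72--88, 2005.

\bibitem{Sam} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and
D. Teneketzis, ``Diagnosability of discrete-event systems,'' {\it IEEE Trans.
Automat. Contr.}, vol. 40, no. 9, pp. 1555--1575, 1995.

\bibitem{Kil} E. Kilic, ``Diagnosability of fuzzy discrete event systems,''
{\it Information Sciences}, vol. 178, 2008.

\bibitem{LQ} F. Liu and D. Qiu, ``Diagnosability of fuzzy discrete-event
systems: A fuzzy approach,'' {\it IEEE Trans. Fuzzy Syst.}, vol. 17, no. 2,
2009.

\bibitem{LD} F. Liu and Z. Dziong, ``Decentralized diagnosis of fuzzy
discrete-event systems,'' {\it European J. Control}, vol. 18, no. 3,
pp. 304--315, 2012.

\bibitem{Liu} F. Liu, ``Polynomial-time verification of diagnosability of fuzzy
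discrete event systems,'' {\it Science China Information Sciences}, vol. 57,
2014.

\bibitem{Jiang} S. Jiang, Z. Huang, V. Chandra, and R. Kumar, ``A polynomial
algorithm for testing diagnosability of discrete-event systems,'' {\it IEEE
Trans. Automat. Contr.}, vol. 46, no. 8, pp. 1318--1321, 2001.

\bibitem{YL} T.-S. Yoo and S. Lafortune, ``Polynomial-time verification of
diagnosability of partially observed discrete-event systems,'' {\it IEEE Trans.
Automat. Contr.}, vol. 47, no. 9, pp. 1491--1495, 2002.

\bibitem{JMIC} Z. Jan\v{c}i\'c, I. Mici\'c, J. Ignjatovi\'c, and M. \'Ciri\'c,
``Further improvements of determinization methods for fuzzy finite automata,''
arXiv:1402.6510, 2014.

\bibitem{Haar} S. Haar, S. Haddad, T. Melliti, and S. Schwoon, ``Optimal
constructions for active diagnosis,'' {\it J. Comput. Syst. Sci.}, vol. 83,
no. 1, 2017.

\bibitem{BHL} N. Bertrand, S. Haddad, and E. Lefaucheux, ``Foundation of
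diagnosis and predictability in probabilistic systems,'' in {\it Proc. FSTTCS},
2014.

\bibitem{Rin} J. Rintanen, ``Diagnosers and diagnosability of succinct
transition systems,'' in {\it Proc. IJCAI}, 2007.

\bibitem{Buh} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman,
``Computing with a full memory: Catalytic space,'' in {\it Proc. STOC}, 2014.

\bibitem{MF} A. R. Meyer and M. J. Fischer, ``Economy of description by
automata, grammars, and formal systems,'' in {\it Proc. 12th Symp. Switching
and Automata Theory}, 1971, pp. 188--191.

\bibitem{Chr} M. Chrobak, ``Finite automata and unary languages,''
{\it Theoret. Comput. Sci.}, vol. 47, pp. 149--158, 1986.

\bibitem{Lan} E. Landau, ``\"Uber die Maximalordnung der Permutationen
gegebenen Grades,'' {\it Arch. Math. Phys.}, ser. 3, vol. 5, pp. 92--103, 1903.

\bibitem{Gav} M. Gavalec, ``Computing matrix period in max-min algebra,''
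{\it Discrete Appl. Math.}, vol. 75, pp. 63--70, 1997.

\bibitem{Sch} \v{S}. Schwarz, ``On a sharp estimation in the theory of binary
relations on a finite set,'' {\it Czechoslovak Math. J.}, vol. 20,
pp. 703--714, 1970.

\bibitem{Kim} K. H. Kim, {\it Boolean Matrix Theory and Applications}. New
York: Marcel Dekker, 1982.

\end{thebibliography}
\end{document}
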